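# Unequal Demand Can Break the Interchange of Limits in a Bike Sharing Model with Smartphone Apps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Pender model a bike sharing system in which a fraction $p$ of the riders use an app to favor well stocked stations. For equal arrival rates, they conclude that the steady state concentrates at the unique mean field equilibrium, and they regard equal rates as no loss of generality. We show that, with their transition rates, this conclusion can fail when arrival rates differ. We study networks whose capacities, demand and fleet grow with a parameter $n$, and whose equilibrium inventories stay away from empty and full. For $0<p<1$ and large $n$, the equilibrium is locally stable whenever the largest arrival rate is at most $((3+p)/(1-p))^2$ times the smallest. This constant is sharp. For every larger ratio we construct a network with three station types whose unique equilibrium is unstable and whose stationary distributions approach no Dirac mass. The equilibrium predicts a proportion of full stations that is exponentially small in $n$. The true expected proportion is bounded below by a positive constant, uniformly in large $n$ and in the number of stations.

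## 1 Introduction

A bike sharing system fails its riders when they meet an empty or a full station. The standard way to estimate how often this happens is to let the number of stations $N$ grow, derive a mean field differential equation, and read the answer from its equilibrium. This is justified when the limits $N\to\infty$ and $t\to\infty$ can be interchanged.

Without customer choice the method is well founded. Fricker and Gast [5] justify it for identical stations, Fricker, Gast and Mohamed [6] for clusters of different stations, and Fricker and Tibi [7] for general product form networks. Tao and Pender [12] add a central limit theorem. In [13] they introduce a smartphone app, whose users are drawn to a station with $j$ bikes in proportion to a choice function $g(j)$. They write the transition rates with station dependent arrival rates $\lambda_i$ [13, (3.21) and (3.22)]. Their interchange theorem is stated for $\lambda_i\equiv\lambda$, a restriction that they present as harmless.

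It is known in other settings that a unique equilibrium need not describe the steady state. Benaïm and Le Boudec [1] and Cho, Le Boudec and Jiang [3] exhibit mean field models with limit cycles, and Rybko, Shlosman and Vladimirov [10] find periodic behavior in closed multiclass networks. Pender, Rand and Wesson [9] show that customer choice causes oscillations when information is delayed. Closest in spirit is the work of Stolyar and Yudovina [11]. They show that a natural load balancing rule can have an unstable fluid equilibrium, and that the stationary distributions can then escape on the diffusion scale.

In this paper, we show that the model of [13] can lose its interchange of limits even though all information is current. For large stations we find exactly how unequal the arrival rates must be before the equilibrium can become unstable. Above that threshold we construct networks whose stationary distribution avoids the equilibrium on the fluid scale, and we prove a lower bound on their blocking.

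### 1.1 Main Contributions of Paper

Fix $0<p<1$ and put
$$R^*(p)=\left(\frac{3+p}{1-p}\right)^2 .$$
The following results concern the balanced large-station families of Section 2.3, for all sufficiently large $n$.

- We prove that the equilibrium is locally exponentially stable if $\lambda_{\max}/\lambda_{\min}\le R^*(p)$. It is also stable at every ratio if the choice function is convex or there are at most two station types.
- For every ratio above $R^*(p)$, we construct a three-type network in which the equilibrium is unique and the interchange of limits fails.
- We prove that the stationary expected proportion of full stations in these networks is at least a constant, while the equilibrium predicts an exponentially small proportion.
- We obtain the same failure, at a suitable ratio, for each polynomial choice function $g(j)=j^\alpha$ of [13] with $0<\alpha<1$.

Below the threshold we prove local stability only. We do not claim that the interchange of limits always holds there.

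### 1.2 Organization of Paper

Section 2 describes the model. Section 3 states the two main theorems and derives the threshold. Section 4 passes from instability to the stationary distribution. Section 5 gives a numerical illustration and Section 6 concludes. Technical proofs are collected in the Appendix (Section 7).

## 2 Stochastic Model and Mean Field Limit

### 2.1 Bike Sharing Model with Unequal Stations

There are $N$ stations and $M=\gamma N$ bikes. The stations fall into types $c=1,\dots,m$, with the parameters in Table 1.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $w_c$ | Proportion of stations of type $c$ |
| $K_c$, $\lambda_c$ | Capacity and arrival rate of a type $c$ station |
| $1/\mu$, $P_i$ | Mean travel time and routing probability to station $i$ |
| $\beta_c$ | The value of $\mu NP_i$ at a type $c$ station |
| $X_i(t)$ | Number of bikes at station $i$ |
| $p$ | Fraction of riders who use the app, $0<p<1$ |
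| $g$ | Choice function, non-decreasing, with $g(0)\ge0$ and $g(1)>0$ |

All of $w_c,K_c,\lambda_c,\beta_c,\gamma$ are positive. We take $w_c$ and $\gamma$ rational, and call $N$ *admissible* if $Nw_c$ and $N\gamma$ are integers. Write
$$Z=\gamma-\frac1N\sum_iX_i,\qquad G=\frac1N\sum_ig(X_i),\qquad d_c(j)=\lambda_c\Big(1-p+p\,\frac{g(j)}G\Big).$$
A type $c$ station holding $j$ bikes

- gains a bike at rate $\beta_cZ$ if $j<K_c$;
- loses a bike at rate $d_c(j)$ if $j>0$.

These are exactly the rates (3.21) and (3.22) of [13]. Any positive $\beta_c$ can be realized by taking $\mu=\sum_cw_c\beta_c$, and a change of time unit then makes $\mu=1$. The chain is finite and irreducible, so it has a unique stationary distribution.

### 2.2 Empirical Process and Its Mean Field Limit

Let $Y^N_{c,j}$ be the proportion of all stations that have type $c$ and hold $j$ bikes. Let $\pi^N$ be the stationary law of $Y^N$. In terms of the tail sums $u_{c,j}=\sum_{i\ge j}y_{c,i}$, the mean field equation $\dot y=b(y)$ is
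$$\dot u_{c,j}=\beta_cZ\,y_{c,j-1}-d_c(j)\,y_{c,j},\qquad 1\le j\le K_c, \tag{1}$$
where $Z=\gamma-\sum j\,y_{c,j}\ge0$ and $G=\sum g(j)y_{c,j}$. The field $b$ is also the exact drift of $Y^N$.

### 2.3 Large-Station Families

Fix $w_c,\lambda_c,\beta_c,\gamma$ and positive numbers $k_c$. Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and $C^2$ on $(0,\infty)$, with $\inf_{0<x\le L}\varphi'(x)>0$ for every $L$. The $n$-th network of the family has

- arrival rates $n\lambda_c$ and return coefficients $\beta_c$;
- $n\gamma$ bikes per station and capacities $K_c=\lfloor nk_c\rfloor$;
- choice function $g(j)=\varphi(j/n)$.

Multiplying $g$ by a constant changes nothing, so $\varphi(x)=x^\alpha$ corresponds to $g(j)=j^\alpha$ for every $n$.

Let $x_c$ be the average of $X_i/n$ over the stations of type $c$. Define the fluid drift
$$f_c(x)=\beta_cz(x)-\lambda_c\Big(1-p+p\,\frac{\varphi(x_c)}{\Gamma(x)}\Big),\qquad z(x)=\gamma-\sum_cw_cx_c,\qquad \Gamma(x)=\sum_cw_c\varphi(x_c).$$
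The family is *balanced* if $f(\bar x)=0$ for some $\bar x$ with $0<\bar x_c<k_c$ for all $c$. We then put
$$\bar z=z(\bar x),\qquad \bar\Gamma=\Gamma(\bar x),\qquad t_c=\frac{\varphi(\bar x_c)}{\bar\Gamma},\qquad \kappa_c=\frac{p\lambda_c\varphi'(\bar x_c)}{\bar\Gamma},$$
so that
$$\sum_cw_ct_c=1,\qquad \beta_c\bar z=\lambda_c(1-p+pt_c). \tag{2}$$

## 3 Steady State Analysis

We now state the two main results. In the second, $n$ is fixed when $N\to\infty$, so it concerns a single finite-capacity model.

**Theorem 3.1 (Stability).** *Consider a balanced family. Suppose that $\lambda_{\max}/\lambda_{\min}\le R^*(p)$, or that $\varphi$ is convex, or that $m\le2$. Then for all large $n$, equation (1) has a unique equilibrium, and it is locally exponentially stable.*

**Theorem 3.2 (Failure of the Interchange of Limits).** *Let $0<p<1$ and $R>R^*(p)$. There is a balanced family with three types, $\lambda_{\max}/\lambda_{\min}=R$ and $\varphi(0)>0$, and there is a constant $\theta>0$, such that the following hold for all large $n$.*

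1. *Equation (1) has a unique equilibrium $\bar y$, and it is linearly unstable. Its proportion of empty or full stations is at most $e^{-\theta n}$, and its scaled type averages lie within $\theta/2$ of $\bar x$.*
2. *For every admissible $N$, $\ \pi^N(|x-\bar x|\le\theta)\le e^{-\theta nN}$.*
3. *For every admissible $N$, the stationary expected proportion of full stations is at least $\theta$.*
4. *As $N\to\infty$, no subsequence of $\pi^N$ converges to a Dirac mass.*

*For every $\alpha\in(0,1)$, statements 1–4 also hold for some balanced three-type family with $\varphi(x)=x^\alpha$, whose ratio of arrival rates depends on $p$ and $\alpha$.*

### 3.1 Equilibrium Analysis

Let $A$ be the Jacobian of $f$ at $\bar x$. Differentiation gives
$$A=A^0-\beta w^{\mathsf T},\qquad A^0_{cc'}=-\kappa_c\mathbf 1_{c=c'}+\lambda_ct_c\,\frac{w_{c'}\kappa_{c'}}{\lambda_{c'}}. \tag{3}$$
The off-diagonal entries of $A^0$ are positive, and its diagonal entries $-\kappa_c(1-w_ct_c)$ are non-positive. In particular $\operatorname{tr}A<0$. The next proposition reduces the stability of (1) to this $m\times m$ matrix.

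**Proposition 3.3.** *In a balanced family, the following hold for all large $n$.*

*(a) Equation (1) has exactly one equilibrium $\bar y$. Its scaled type averages tend to $\bar x$, and its proportion of empty or full stations is exponentially small in $n$.*

*(b) If all eigenvalues of $A$ have negative real part, the same is true of the linearization of (1) at $\bar y$. If $A$ has an eigenvalue with positive real part, so does the linearization.*

*Proof.* See Section 7.1. ∎

The matrix $\sigma I-A$ is a rank two perturbation of a diagonal matrix. Hence $\Delta(\sigma):=\det(\sigma I-A)/\prod_c(\sigma+\kappa_c)$ equals
$$\Big(1+\sum_c\frac{w_c\beta_c}{\sigma+\kappa_c}\Big)\Big(1-\sum_c\frac{w_ct_c\kappa_c}{\sigma+\kappa_c}\Big)+\sum_c\frac{w_c\lambda_ct_c}{\sigma+\kappa_c}\ \sum_c\frac{w_c\beta_c\kappa_c}{\lambda_c(\sigma+\kappa_c)}. \tag{4}$$
For $\operatorname{Re}\sigma\ge0$ and $\sigma\ne0$, put $D_c=\sigma/(\sigma+\kappa_c)$ and
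$$W=\sum w_cD_c,\quad W_\lambda=\sum w_c\lambda_cD_c,\quad S=\sum w_ct_cD_c,\quad S_\lambda=\sum w_ct_c\lambda_cD_c .$$
Each $D_c$ has positive real part, so $S\neq0$. Substituting (2) into (4) gives
$$\bar z\sigma\Delta=\big(\bar z\sigma+(1-p)W_\lambda+pS_\lambda\big)S+S_\lambda\big(1-(1-p)W-pS\big).$$
With $\Lambda=S_\lambda/S$ and $U=1-(1-p)W$, this becomes
$$\bar z\sigma\,\Delta(\sigma)=S\cdot\big(\bar z\sigma+H(\sigma)\big),\qquad H=(1-p)W_\lambda+\Lambda U. \tag{5}$$
For real $\sigma>0$, both $S$ and $H$ are positive. Also $\Delta(0)>0$ by (4). Therefore $A$ has no real eigenvalue in $[0,\infty)$.

### 3.2 The Stability Threshold

*Proof of Theorem 3.1.* By Proposition 3.3 and conjugation, it suffices to show that $\Delta(\sigma)\ne0$ when $\operatorname{Re}\sigma\ge0$, $\operatorname{Im}\sigma\ge0$ and $\sigma\ne0$.

**Bounded ratio.** We show that $\operatorname{Re}H>0$. Dividing $H$ by $\lambda_{\min}$, we may assume that $1\le\lambda_c\le R:=R^*(p)$. Let $\mathbb D[u,v]$ be the closed disc with diameter $[u,v]$. It consists of the points $\zeta$ with $\operatorname{Re}\big[(\zeta-u)\overline{(v-\zeta)}\big]\ge0$.

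Since $1/D_c=1+\kappa_c/\sigma$, each $D_c$ lies in $\mathbb D[0,1]$ and has argument in $[0,\pi/2)$. By convexity $U\in\mathbb D[p,1]$, which means that $(1+p)\operatorname{Re}U\ge|U|^2+p$. Therefore
$$|U|-\operatorname{Re}U\le|U|-\frac{|U|^2+p}{1+p}\le\frac{(1-p)^2}{4(1+p)}. \tag{6}$$
Both $(\Lambda-1)S$ and $(R-\Lambda)S$ are non-negative combinations of the $D_c$. Either one of them vanishes, or the angle between them is less than $\pi/2$. So either $\Lambda\in\{1,R\}$, or $\Lambda$ is interior to $\mathbb D[1,R]$.

Since $\operatorname{Re}W_\lambda\ge\operatorname{Re}W$, we have $\operatorname{Re}H\ge1+\operatorname{Re}[(\Lambda-1)U]$. If $\Lambda\in\{1,R\}$, this is at least $1$. Otherwise $\Lambda-1=\frac{R-1}2(1+\zeta)$ with $|\zeta|<1$, and (6) gives
$$\operatorname{Re}H>1-\frac{R-1}2\big(|U|-\operatorname{Re}U\big)\ge1-(R-1)\frac{(1-p)^2}{8(1+p)}=0 .$$
The last equality uses $R^*(p)=1+8(1+p)/(1-p)^2$.

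**Convex choice function.** Expanding (5) and symmetrizing gives
$$\bar z\Delta=\bar zS+p\,\frac{S_\lambda}\sigma+\frac{1-p}2\sum_{c,c'}w_cw_{c'}\frac{u_{cc'}\sigma+v_{cc'}}{(\sigma+\kappa_c)(\sigma+\kappa_{c'})},$$
where $u_{cc'}=\lambda_ct_{c'}+\lambda_{c'}t_c$ and $v_{cc'}=\lambda_ct_c\kappa_{c'}+\lambda_{c'}t_{c'}\kappa_c$. The first two terms have positive real part. Because $\varphi$ and $\varphi'$ are both non-decreasing,
$$u_{cc'}(\kappa_c+\kappa_{c'})-v_{cc'}\ge(\lambda_c\kappa_{c'}-\lambda_{c'}\kappa_c)(t_{c'}-t_c)\ge0 .$$
At $\sigma=i\omega$, the real part of each fraction has the sign of $v_{cc'}\kappa_c\kappa_{c'}+\omega^2[u_{cc'}(\kappa_c+\kappa_{c'})-v_{cc'}]$, which is positive. By the minimum principle it is non-negative on the whole half-plane. Hence $\operatorname{Re}\Delta>0$.

**At most two types.** Real eigenvalues of $A$ are negative, and a non-real pair has real part $\frac12\operatorname{tr}A<0$. ∎

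### 3.3 Unstable Networks

**Proposition 3.4.** *For every $R>R^*(p)$, there is a balanced three-type family with ratio $R$ and $\varphi(0)>0$ in which $A$ has an eigenvalue with positive real part. For every $\alpha\in(0,1)$, there is such a family with $\varphi(x)=x^\alpha$ and some ratio. In both cases the capacities $k_c>\bar x_c$ are arbitrary.*

*Proof.* We choose $w,\lambda,\varphi,\bar x,\bar z$. We then define $\beta_c$ by (2) and put $\gamma=\bar z+\sum w_c\bar x_c$, which makes the family balanced. In both constructions $\varepsilon>0$ is a small rational number, and
$$(w_ct_c)_{c=1}^3=(\varepsilon^2,\ \varepsilon,\ 1-\varepsilon-\varepsilon^2),\qquad(\kappa_1,\kappa_2,\kappa_3)=\Big(\frac{1+3p}{1-p},\ \varepsilon,\ \frac1\varepsilon\Big).$$
We use the Routh–Hurwitz criterion: a cubic $\sigma^3+a_2\sigma^2+a_1\sigma+a_0$ with positive coefficients and $a_0>a_1a_2$ has a root with positive real part.

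**Sharp ratio.** Take $\lambda=(1,R,1)$, $w=(1-2\varepsilon,\varepsilon,\varepsilon)$, $\bar x=(1,2,3)$ and $\bar z=1$. Since $0<t_1<t_2<t_3$, there is a smooth $\varphi$ on $[0,\infty)$ with $\varphi(0)>0$, $\varphi'>0$, and
$$\varphi(c)=t_c,\qquad \varphi'(c)=\frac{\kappa_c}{p\lambda_c},\qquad c=1,2,3.$$
As $\varepsilon\to0$, locally uniformly on $\operatorname{Re}\sigma>0$,
$$\frac S\varepsilon\to1+\sigma,\qquad \frac{S_\lambda}\varepsilon\to R+\sigma,\qquad W,\ W_\lambda\to\frac\sigma{\sigma+\kappa_1}.$$
Consequently
$$\sigma+H(\sigma)\to\frac{(1+\sigma)^2(\kappa_1+\sigma)+(R-1)(\kappa_1+p\sigma)}{(1+\sigma)(\kappa_1+\sigma)}. \tag{7}$$
The numerator has $a_2=2+\kappa_1$, $a_1=1+2\kappa_1+p(R-1)$ and $a_0=R\kappa_1$. Thus
$$a_0-a_1a_2=(R-1)\big((1-p)\kappa_1-2p\big)-2(1+\kappa_1)^2=(1+p)\big(R-R^*(p)\big)>0 .$$
By Hurwitz's theorem on limits of holomorphic functions, $\sigma+H$ has a zero with positive real part when $\varepsilon$ is small. By (5), this zero is an eigenvalue of $A$.

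**Polynomial choice function.** Put $\tau=1/\alpha-1>0$ and fix an integer $L>2+2/\tau$. Take
$$w=(1-\varepsilon-\varepsilon^L,\ \varepsilon^L,\ \varepsilon),\qquad\bar x_c=t_c^{1/\alpha},\qquad\lambda_c=\frac{\kappa_ct_c^{\tau}}{p\alpha}.$$
These choices produce the prescribed $t_c$ and $\kappa_c$. The three arrival rates have orders $\varepsilon^{2\tau}$, $\varepsilon^{1-(L-1)\tau}$ and $\varepsilon^{-1-\tau}$, so $\lambda_1/\lambda_2\to0$ and $\lambda_3/\lambda_2\to0$.

Let $\zeta=\kappa_1(1+\kappa_1)$. Choose $\bar z$ so that $\gamma$ is rational and $\bar z/\lambda_2\to1/\zeta$. Then
$$\frac{\bar z\sigma+H(\sigma)}{\lambda_2}\to\frac{\sigma(1+\sigma)(\kappa_1+\sigma)+\zeta(\kappa_1+p\sigma)}{\zeta(1+\sigma)(\kappa_1+\sigma)} .$$
For this numerator $a_0-a_1a_2=2p\zeta>0$, and we conclude as before. ∎

## 4 Failure of the Interchange of Limits

Instability alone does not prove Theorem 3.2. The equilibrium is a saddle, and the process might keep returning to it along its stable direction. We rule this out by using the capacities. Take a family from Proposition 3.4 and set
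$$k_c=\bar x_c+\eta,$$
where $\eta>0$ is fixed in Lemma 4.3. Neither $f$ nor $A$ depends on $\eta$.

### 4.1 Fluid Paths

Let $F_c$ be the proportion of type $c$ stations that are full, and let $F=\sum w_cF_c$. With $c(i)$ the type of station $i$, let
$$V=\frac1N\sum_i\big(X_i/n-x_{c(i)}\big)^2 .$$
Write $\mathcal L$ for the generator of the chain. A sample path is *$\varepsilon$-regular* on an interval if, for all $s,t$ in that interval,
$$V(t)\le\varepsilon\qquad\text{and}\qquad\Big|x(t)-x(s)-\int_s^t\mathcal Lx\Big|\le\varepsilon .$$

A *fluid path* is a Lipschitz path in $Q=\prod_c[0,k_c]$ with the following property. At almost every time when all its coordinates are positive,
$$\dot x=f(x)-\ell,\qquad\ell_c\ge0,\qquad\ell_c=0\ \text{ if }x_c<k_c .$$

**Lemma 4.1.** *For all $\varepsilon,T>0$ there is $\theta'>0$ such that, for all large $n$ and all admissible $N$, the path is $\varepsilon$-regular on $[0,T]$ with probability at least $1-e^{-\theta'nN}$. This holds in stationarity, and also from every initial state with $V\le\varepsilon/2$.*

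**Lemma 4.2.** *Let $n_l\to\infty$ and $\varepsilon_l\to0$, with arbitrary admissible $N_l$. Any sequence of $\varepsilon_l$-regular paths, on intervals that exhaust an interval $I$, has a subsequence along which $x$ converges locally uniformly to a fluid path on $I$. If also $\int F\,dt\to0$ on compact intervals, then $\ell\equiv0$.*

Both lemmas are proved in Section 7.2.

### 4.2 The Equilibrium Cannot Be Reached

For the rest of Section 4 we translate coordinates so that $\bar x=0$. The upper faces of $Q$ are then $\{x_c=\eta\}$. Write $\mathbf 1=(1,1,1)$.

Since $A$ has no real eigenvalue in $[0,\infty)$, its eigenvalues are $a_+\pm i\omega$, with $a_+,\omega>0$, and
$$-a_-=\operatorname{tr}A-2a_+<\operatorname{tr}A<0 .$$
For any vector $v\ge0$, the signs of the entries of $A^0$ give
$$w^{\mathsf T}Av\ge\sum_cA^0_{cc}w_cv_c-(w^{\mathsf T}\beta)(w^{\mathsf T}v)\ge(\operatorname{tr}A)\,w^{\mathsf T}v .$$
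No such vector can be an eigenvector for $-a_-$. Hence the stable eigenvector has both a positive and a negative coordinate.

Split $x=x^s+x^u$ into stable and unstable components. We use a Euclidean norm in which these components are orthogonal, and in which $e^{tA}$ acts on the unstable plane as $e^{a_+t}$ times rotation by $\omega t$. The choice of norm affects only the value of $\theta$.

**Lemma 4.3.** *If $\eta$ is small enough, there are $r,T>0$ with the following properties.*

*(a) Every fluid path on $(-\infty,0]$ with $|x(0)|\le r$ satisfies $|x(t)|\le r/2$ for all $t\le-T$.*

*(b) For every small $\delta>0$ there is $T_\delta$ such that every fluid path on $[0,T_\delta]$ with $|x(0)-\delta\mathbf 1|\le2\delta^2$ reaches $|x|=2r$.*

*(c) No fluid path on $\mathbb R$ has $\ell\equiv0$, $x(0)\ne0$ and $z(x(0))\le\bar z+2\eta$.*

*Proof.* We first fix constants that do not depend on $\eta$. Let $\mathcal C=\{|x^u|\le\chi|x^s|\}$. Because the stable eigenvector has mixed signs, we can choose $m_0>0$ and then $\chi\in(0,1)$ so that on $\mathcal C$,
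$$\max_cx_c\ge m_0|x|,\qquad\max_c|(Ax)_c+a_-x_c|\le\tfrac14a_-m_0|x| . \tag{8}$$
Since $f(x)=Ax+O(|x|^2)$, there is a ball $\{|x|\le r_0\}$ that avoids the lower faces of $Q$ and on which:

- (P1) if $x\in\mathcal C\setminus\{0\}$, then $f_c(x)<0$ whenever $x_c$ is a largest coordinate of $x$;
- (P2) if $x\in\mathcal C$, then $\langle x^s,f(x)\rangle\le-\frac12a_-|x^s|^2$;
- (P3) if $|x^u|\ge\chi|x^s|$, then $\langle x^u,f(x)\rangle\ge\frac12a_+|x^u|^2$.

Both (P2) and (P3) hold on the boundary of $\mathcal C$. So within this ball, a solution of $\dot x=f(x)$ cannot enter $\mathcal C$ from outside. Note also that $|x|\le2|x^u|/\chi$ outside $\mathcal C$.

Next, let $v\notin\mathcal C$ be a unit vector, so that $|v^u|\ge\chi/2$. At a large time $t$, independent of $v$, some coordinate of $e^{tA}v^u$ has modulus at least $3$. At time $t+\pi/\omega$ this coordinate has the opposite sign and a larger modulus. The stable component decays, so at one of these two times $e^{tA}v$ has a coordinate at least $2$. On bounded time intervals, small solutions of $\dot x=f(x)$ converge after rescaling to solutions of the linear equation. Hence there is $r_1\in(0,r_0)$ such that:

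- (P4) every solution of $\dot x=f(x)$ that starts outside $\mathcal C$ with $|x|=r_1$ reaches $\max_cx_c\ge r_1$ before leaving the ball of radius $r_0$.

If $x\in Q$ and $z(x)\le\bar z+2\eta$, then $-3\eta/w_c\le x_c\le\eta$. Thus $|x|\le C_0\eta$, with $C_0$ independent of $\eta$. We now fix
$$\eta<\min(m_0r_0,\ r_1,\ r_1/C_0).$$

**Claim.** *A fluid path on $(-\infty,0]$ never visits $\mathcal C\setminus\{0\}$.*

Suppose that $x(t_1)\in\mathcal C\setminus\{0\}$. By (8), $|x(t_1)|\le\eta/m_0<r_0$. If $x_c(t_1)=\eta$ for some $c$, then (P1) gives $\dot x_c\le f_c(x)<0$ almost everywhere just before $t_1$. This forces $x_c>\eta$ there, which is impossible.

So $x(t_1)$ is interior to $Q$, and the path solves $\dot x=f(x)$ near $t_1$. It therefore lies in $\mathcal C$ slightly before $t_1$ as well. Since $\mathcal C$ is closed, this argument continues for all earlier times. By (P2), $|x^s(t)|$ then grows exponentially as $t\to-\infty$. This contradicts the boundedness of $Q$ and proves the claim.

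Choose $r$ so that $3r/\chi<r_0$ and the closed ball of radius $3r/\chi$ is interior to $Q$.

(a) By the claim, (P3) applies to the path as long as it stays in this ball. Going backward from time $0$ we obtain $|x(t)|\le(2r/\chi)e^{a_+t/2}$. So the path never leaves the ball, and (a) holds for large $T$.

(b) By (8), $-\mathbf 1\notin\mathcal C$, and so $\mathbf 1\notin\mathcal C$. For small $\delta$, the starting points therefore form a compact set outside $\mathcal C$. By (P3), $|x^u|$ grows at rate at least $a_+/2$ until $|x|=2r$.

(c) Such a path has $x(0)\notin\mathcal C$ by the claim, and $|x(0)|<r_1$. By (P3) it reaches $|x|=r_1$ outside $\mathcal C$. By (P4) some coordinate then exceeds $\eta$, which is impossible. ∎

### 4.3 Proof of Theorem 3.2

Statement 1 follows from Propositions 3.3 and 3.4. We prove the other statements in four steps. The first two compare the exponential costs of entering and leaving the ball $B=\{|x|\le r\}$, an idea that goes back to Freidlin and Wentzell [4]. Constants below do not depend on $n$ or $N$.

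**Step 1: the stationary process rarely leaves $B$.** There are $\varepsilon_1>0$ and $T_1\ge2T$ with the following property for large $n$. Every $\varepsilon_1$-regular path on $[-T_1,0]$ that ends in $B$ lies in $B$ throughout $[-2T,-T]$. Otherwise Lemma 4.2 would produce a fluid path contradicting Lemma 4.3(a). By Lemma 4.1 there is $\theta_1>0$ such that, in stationarity,
$$\mathbb P\big(x(0)\in B,\ x(t)\notin B\text{ for some }t\in[-2T,-T]\big)\le e^{-\theta_1nN}. \tag{9}$$
Since $x(-T)$ and $x(0)$ have the same law,
$$\mathbb P\big(x(-T)\in B,\ x(0)\notin B\big)=\mathbb P\big(x(-T)\notin B,\ x(0)\in B\big)\le e^{-\theta_1nN}. \tag{10}$$
For an integer $L\ge1$, apply (10) at the times $T,\dots,(L+1)T$, and (9) at the times $2T,\dots,(L+1)T$. This gives
$$\mathbb P\big(x(0)\in B,\ x(t)\notin B\text{ for some }t\in[0,LT]\big)\le(2L+1)e^{-\theta_1nN}. \tag{11}$$

**Step 2: leaving $B$ from its center is much more likely.** Let $\delta>0$ be small. By Lemmas 4.2 and 4.3(b), there is $\varepsilon_2>0$ such that, for large $n$, every $\varepsilon_2$-regular path on $[0,T_\delta]$ that starts within $2\delta^2$ of $\delta\mathbf 1$ leaves $B$.

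Start the chain from a state with $|x|\le\delta^2$ and $V\le\varepsilon_3$. Call a station *good* if it initially has at least $\eta n/2$ free docks. By Chebyshev's inequality, all but a proportion $O(\varepsilon_3)$ of each type are good. Let $N'$ be the number of good stations, and let $j_0=\lceil\delta n\rceil$.

Consider the event that the first $N'j_0$ jumps are all returns, exactly $j_0$ to each good station. If $\varepsilon_3$ is small and $n$ is large, then $N'\ge N/2$, and the resulting state satisfies
$$|x-\delta\mathbf 1|\le2\delta^2,\qquad V=O(\varepsilon_3)\le\varepsilon_2/2 .$$

Along such a sequence of jumps, $z\ge\bar z/2$ and no good station is full. The total jump rate is always at most $nN(\gamma\beta_{\max}+\lambda_{\max})$. So each prescribed return is the next jump with probability at least $\theta_2/N$, where $\theta_2\in(0,1)$ does not depend on $\delta$. The number of possible orders is
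$$\frac{(N'j_0)!}{(j_0!)^{N'}}\ge(N'/e)^{N'j_0}.$$
The event therefore has probability at least $(\theta_2/2e)^{N'j_0}\ge e^{-C_1\delta nN}$, with $C_1$ independent of $\delta$.

Given the sequence of jumps, each holding time has rate at least $nN'\beta_{\min}\bar z/2$. Their sum has mean $O(\delta)$, so it is at most $1$ with probability at least $1/2$. By Lemma 4.1 and the strong Markov property, the chain leaves $B$ by time $T_\delta+1$ with probability at least $\frac14e^{-C_1\delta nN}$.

Fix $\delta$ with $\delta^2\le r$ and $C_1\delta\le\theta_1/2$, and then fix $L$ with $LT\ge T_\delta+1$. Comparison with (11) gives
$$\pi^N\big(|x|\le\delta^2,\ V\le\varepsilon_3\big)\le4(2L+1)e^{-\theta_1nN/2}.$$
By Lemma 4.1, $\pi^N(V>\varepsilon_3)$ is also exponentially small in $nN$. This proves statement 2.

**Step 3: the lower bound on blocking.** By (2), $\sum w_c\beta_c/\lambda_c=1/\bar z$. The quantities $(1-p+pg(X_i)/G)\mathbf 1_{X_i>0}$ have average at most $1$ over the stations. Therefore
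$$\mathcal L\sum_c\frac{w_cx_c}{\lambda_c}\ge\frac z{\bar z}-1-CF$$
for some constant $C$. Taking stationary expectations gives
$$\mathbb Ez\le\bar z\,(1+C\,\mathbb EF). \tag{12}$$

Suppose that statement 3 fails for every $\theta>0$. Then $\mathbb EF\to0$ along some sequence $(n_l,N_l)$ with $n_l\to\infty$. We always have $z\ge\bar z-\eta$, so (12) and Markov's inequality give
$$\mathbb P(z>\bar z+2\eta)\le\tfrac13+o(1).$$
Let $T_l\to\infty$ and $\varepsilon_l\to0$ sufficiently slowly. With probability tending to $1$, the stationary path has three properties:

- it is $\varepsilon_l$-regular on $[-T_l,T_l]$, by Lemma 4.1;
- $\int_{-T_l}^{T_l}F\,dt\le\varepsilon_l$, by Markov's inequality;
- $|x(0)|>\delta^2$, by Step 2.

For large $l$, some path has these properties and also $z(x(0))\le\bar z+2\eta$. Lemma 4.2 then produces a fluid path that contradicts Lemma 4.3(c). This proves statement 3.

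**Step 4: there is no Dirac limit.** Fix a large $n$, and suppose that $\pi^N$ converges along a subsequence to the Dirac mass at $y$. If $G(y)=0$, then all stations are empty at $y$, and (12) gives $\gamma\le\bar z$, which is false. So $G(y)>0$, and the bounded field $b$ is continuous at $y$. Since $\int b\,d\pi^N=0$, we get $b(y)=0$ and hence $y=\bar y$. This contradicts statements 1 and 2. ∎

**Corollary 4.4.** *In the networks of Theorem 3.2 with $\varphi(0)>0$, equation (1) has a non-constant recurrent trajectory. It therefore has no continuous Lyapunov function that decreases strictly along all non-constant trajectories.*

*Proof.* Here $b$ is Lipschitz, so $Y^N$ converges to the solution of (1) on finite time intervals [8]. Under this condition, every limit point of the stationary laws is invariant for the limiting flow [2, Theorem 1]. Limit points exist by compactness, and by statements 1 and 2 they give no mass to $\bar y$. The Poincaré recurrence theorem completes the proof. ∎

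## 5 Insights from Numerical Examples

Table 2 shows that the threshold is lowest when few riders use the app.

**Table 2: The critical ratio of arrival rates**

| $p$ | $\downarrow0$ | $1/5$ | $1/3$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
| $R^*(p)$ | $9$ | $16$ | $25$ | $49$ | $225$ |

As $p\downarrow0$, the cubic in (7) tends to $(1+\sigma)^3+(R-1)$. The condition $R-1>8$ is then the classical secant condition for a three-stage feedback loop [14].

At $p=1/5$ and $R=16$, the cubic is $(\sigma+4)(\sigma^2+8)$, so two roots sit on the imaginary axis. At $p=1/5$, $R=31$ and $\varepsilon=10^{-3}$, the characteristic polynomial of $A$ is approximately $\sigma^3+4.03\sigma^2+11.16\sigma+62.0$. Its roots are approximately $-4.56$ and $0.27\pm3.68i$. These are worst-case examples and are not fitted to data. We have not estimated $\theta$ or the required size of $n$.

The instability depends on how [13] normalizes the app demand. With unequal $\lambda_i$, the total demand from app users is $pN\sum\lambda_ig(X_i)/\sum g(X_i)$, which varies with the location of the bikes.

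Suppose instead that $G$ is replaced by $\sum\lambda_ig(X_i)/\sum\lambda_i$, so that this total is constant. Define $\Gamma$, $t_c$ and $\kappa_c$ accordingly. In (3), the denominator $\lambda_{c'}$ becomes $\sum w_c\lambda_c$, and then $w^{\mathsf T}A^0=0$. So $w^{\mathsf T}A=-\mu w^{\mathsf T}$, and $A$ agrees with $A^0$ on the invariant hyperplane $w^{\mathsf T}x=0$. By the Perron–Frobenius theorem, the eigenvalues of $A^0$ on this hyperplane have negative real part. With this normalization, the fluid equilibrium is locally stable at every ratio.

## 6 Conclusion

Equal arrival rates are a real restriction in the smartphone app model of [13]. For balanced networks with large stations, the equilibrium is locally stable up to the ratio $((3+p)/(1-p))^2$. At every larger ratio there is a network whose steady state avoids the equilibrium, and in which the equilibrium underestimates the proportion of full stations by a factor exponential in station size.

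Three questions remain open.

1. Does the interchange of limits always hold below the threshold, or can a locally stable equilibrium coexist with a large oscillation?
2. Is $R^*(p)$ also the stability threshold over all finite capacities? Theorem 3.2 shows that this threshold is at most $R^*(p)$.
3. What is the sharp threshold for a prescribed concave choice function, such as $g(j)=\sqrt j$?

## 7 Appendix

Throughout, let $k_{\max}=\max_ck_c$ and
$$\rho=\frac{p\lambda_{\min}}{\varphi(k_{\max})}\ \inf_{0<x\le k_{\max}}\varphi'(x)>0 .$$
In the $n$-th network, $d_c(j)=n\lambda_c(1-p+p\varphi(j/n)/G)$ and $G\le\varphi(k_{\max})$. Hence
$$d_c(j)-d_c(j-1)\ge\rho,\qquad1\le j\le K_c. \tag{13}$$

### 7.1 Proof of Proposition 3.3

**Uniqueness.** Write $Z=nz$. Every equilibrium has $z>0$ and $G>0$, since otherwise there would be pick-ups without returns, or returns without pick-ups.

For $z,G>0$, let $\nu_c$ be the stationary law of the birth–death chain on $\{0,\dots,K_c\}$ with birth rate $n\beta_cz$ and death rates $d_c(j)$. It is stochastically increasing in both $z$ and $G$. The equilibria are the vectors $y_{c,j}=w_c\nu_c(j)$ for which
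$$\Phi(z,G):=\frac1G\sum_{c,j}w_c\nu_c(j)g(j)=1,\qquad\Psi(z,G):=z+\sum_{c,j}w_c\nu_c(j)\frac jn=\gamma .$$
The function $\Phi$ is non-decreasing in $z$. Equating the mean birth and death rates gives
$$\frac pG\sum_j\nu_c(j)g(j)=\frac{\beta_cz}{\lambda_c}\big(1-\nu_c(K_c)\big)-(1-p)\big(1-\nu_c(0)\big)+\frac{p\,g(0)\nu_c(0)}G .$$
As $G$ increases, $\nu_c(K_c)$ increases strictly and $\nu_c(0)$ decreases. So $\Phi$ is strictly decreasing in $G$.

If $(z,G)$ and $(z',G')$ are two solutions with $z\ge z'$, it follows that $G\ge G'$. The equation for $\Psi$ then forces $z=z'$, and the equation for $\Phi$ forces $G=G'$.

**Existence and concentration.** The ratio
$$\frac{\nu_c(j)}{\nu_c(j-1)}=\frac{\beta_cz}{\lambda_c(1-p+p\varphi(j/n)/G)}$$
is a strictly decreasing function of $j/n$. For $(z,G)$ near $(\bar z,\bar\Gamma)$, this function equals $1$ at the interior point
$$\xi_c(z,G)=\varphi^{-1}\Big(\frac Gp\Big(\frac{\beta_cz}{\lambda_c}-1+p\Big)\Big).$$
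Hence, for each $\varepsilon>0$, the mass that $\nu_c$ gives to $\{|j/n-\xi_c|>\varepsilon\}$ is exponentially small in $n$, uniformly near $(\bar z,\bar\Gamma)$. Uniformly there,
$$(\Phi-1,\ \Psi-\gamma)\to\Big(\frac{z/\bar z-1}p,\ \ z+\sum_cw_c\xi_c(z,G)-\gamma\Big).$$
The limit vanishes at $(\bar z,\bar\Gamma)$. Its Jacobian there is invertible, because $\partial\xi_c/\partial G>0$. By the stability of the Brouwer degree, there are solutions $(z_n,G_n)\to(\bar z,\bar\Gamma)$ for large $n$. Together with the concentration estimate, this proves (a).

**Linearization.** For $1\le j\le K_c$, let $J_{c,j}=\beta_cZ\bar y_{c,j-1}=d_c(j)\bar y_{c,j}$ be the equilibrium flow. Put
$$\langle\psi,\psi'\rangle=\frac1n\sum_{c,j}J_{c,j}\psi_{c,j}\psi'_{c,j},\qquad q_j=n\big(g(j)-g(j-1)\big),\qquad h_j=\frac{p\,g(j)}{(1-p)G_n+p\,g(j)} .$$
Write a perturbation of $u_{c,j}$ as $J_{c,j}\psi_{c,j}$. It changes $z$ by $-\langle\mathbf 1,\psi\rangle$ and $G$ by $\langle q,\psi\rangle$. The linearization of (1) is therefore
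$$\dot\psi=-\mathcal B\psi-\frac{\langle\mathbf 1,\psi\rangle}{z_n}\mathbf 1+\frac{\langle q,\psi\rangle}{G_n}h,$$
where, with $\psi_{c,0}=\psi_{c,K_c+1}=0$,
$$(\mathcal B\psi)_{c,j}=\big(\beta_cZ+d_c(j)\big)\psi_{c,j}-d_c(j-1)\psi_{c,j-1}-\beta_cZ\,\psi_{c,j+1}.$$
The operator $\mathcal B$ acts on each type separately. It is self-adjoint, because $J_{c,j}\beta_cZ=J_{c,j+1}d_c(j)$. Its off-diagonal entries are non-positive, and its row sums are at least $\rho$ by (13). By Gershgorin's theorem its spectrum lies in $[\rho,\infty)$. So $\mathcal R=(\sigma+\mathcal B)^{-1}$ has norm at most $1/\rho$ on $\operatorname{Re}\sigma\ge0$.

In this half-plane, the eigenvalues of the linearization are the zeros of
$$\Delta_n(\sigma)=\Big(1+\frac{\langle\mathbf 1,\mathcal R\mathbf 1\rangle}{z_n}\Big)\Big(1-\frac{\langle q,\mathcal Rh\rangle}{G_n}\Big)+\frac{\langle\mathbf 1,\mathcal Rh\rangle\langle q,\mathcal R\mathbf 1\rangle}{z_nG_n}.$$
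On type $c$, the weights $J_{c,j}/n$ have total mass tending to $w_c\beta_c\bar z$, and they concentrate exponentially fast at $j/n=\bar x_c$. The entries of $\mathcal B\mathbf 1$, $q$ and $h$ are $O(n)$. So on type $c$, in the weighted norm,
$$\mathcal B\mathbf 1-\kappa_c\mathbf 1\to0,\qquad q-\frac{\kappa_c\bar\Gamma}{p\lambda_c}\mathbf 1\to0,\qquad h-\frac{p\lambda_ct_c}{\beta_c\bar z}\mathbf 1\to0 .$$
It follows that, on type $c$ and uniformly on $\operatorname{Re}\sigma\ge0$,
$$\mathcal R\mathbf 1-\frac{\mathbf 1}{\sigma+\kappa_c}=\frac{\mathcal R(\kappa_c\mathbf 1-\mathcal B\mathbf 1)}{\sigma+\kappa_c}\to0 .$$
Substitution shows that $\Delta_n$ converges to the expression (4), uniformly on $\operatorname{Re}\sigma\ge0$.

If all eigenvalues of $A$ have negative real part, then $\Delta$ has no zero in this half-plane and tends to $1$ at infinity. So $\Delta_n$ has no zero there for large $n$. If $\Delta$ has a zero with positive real part, then so does $\Delta_n$ for large $n$, by Hurwitz's theorem. This proves (b). ∎

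### 7.2 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let $v_i$ be the drift of $X_i/n$. A jump at a station $i$ of type $c$ changes $V$ by
$$\pm\frac2{nN}\big(X_i/n-x_c\big)+\frac1{n^2N}\Big(1-\frac1{Nw_c}\Big).$$
The total jump rate is $O(nN)$, so
$$\mathcal LV\le\frac2N\sum_i\big(X_i/n-x_{c(i)}\big)v_i+\frac Cn .$$
By (13), within one type, $v_i+\rho X_i/n$ is a non-increasing function of $X_i$. Blocking at empty and full stations preserves this monotonicity. The empirical covariance of this function with $X_i$ is therefore non-positive, and
$$\mathcal LV\le-2\rho V+C/n .$$
Let $\mathcal M^V$ be the martingale part of $V$. Integration by parts gives
$$V(t)\le e^{-2\rho t}V(0)+\frac C{2\rho n}+2\sup_{s\le t}|\mathcal M^V_s| . \tag{14}$$

Let $\mathcal M$ be the martingale part of $V$ or of some $x_c$. Its jumps have size $O(1/(nN))$ and occur at rate $O(nN)$. So for $|s|\le1$ and a suitable constant $C'$, the process $\exp(snN\mathcal M_t-C's^2nNt)$ is a supermartingale. The maximal inequality, with $|s|$ small, shows that $\mathbb P(\sup_{t\le T}|\mathcal M_t|>\varepsilon')$ is exponentially small in $nN$ for every $\varepsilon'>0$, uniformly in the initial state.

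Together with (14), this proves the lemma when $V(0)\le\varepsilon/2$. In stationarity, we apply (14) from a fixed earlier time and use the bound $V\le k_{\max}^2$. ∎

*Proof of Lemma 4.2.* The drift $\mathcal Lx$ is bounded uniformly in $n$ and $N$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz path in $Q$. Along a further subsequence, the bounded non-negative functions $\beta_czF_c$ converge weak-$*$ to functions $\ell_c\ge0$.

Consider a compact time interval on which all coordinates of the limit are positive. There $V\to0$ implies that the proportion of empty stations tends to $0$. It also implies that the average of $\varphi(X_i/n)$ over type $c$ is $\varphi(x_c)+o(1)$. Hence, uniformly on that interval,
$$\mathcal Lx_c=f_c(x)-\beta_czF_c+o(1),$$
and the limit satisfies $\dot x=f(x)-\ell$.

Finally, $w_cF_c\,(K_c/n-x_c)^2\le V$, so $\ell_c=0$ almost everywhere on $\{x_c<k_c\}$. If $\int F\,dt\to0$ on compact intervals, then $\ell\equiv0$ by its definition. ∎
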